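# How large is the free lunch in kernel density estimation?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The leading term in the bias of a kernel estimator can be removed while the variance stays bounded. We determine how much this device, or any other, can gain when one density is estimated over a whole range of sample sizes. Consider densities on $[0,1]$ with $|f^{(q)}|\le B$, where $q\ge1$ is an integer. Multiply the mean integrated squared error at sample size $n$ by $n^{2q/(2q+1)}$, and average over $n\le N$ with weights $1/(n\log N)$. We prove that the minimax value of this average, over all estimators, is asymptotic to $\kappa_q(\gamma_qB^2/\log N)^{1/(2q+1)}$, with explicit $\kappa_q$ and $\gamma_q<1$. The bound is attained by a kernel estimator whose kernel and local bandwidth are selected from the data, without knowledge of $B$ or $N$. For linear estimators the same formula holds with $1$ in place of $\gamma_q$. The constant $\gamma_q$ comes from a control problem for bounded martingales; for example, $\gamma_1=16/(3\pi^2)$.

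**Keywords:** density estimation, bias reduction, exact minimax constant, superefficiency, local bandwidth, martingale

## 1. Introduction

A standard way to reduce the bias of a kernel density estimator is to adjust the moments of the kernel. Withers and Nadarajah [2012] do this with a polynomial factor,
$$(T_aK)(t)=\Big(\sum_i a_it^i\Big)K(t).$$
Mynbaev, Nadarajah, Withers and Aipenova [n.d., 2014] show that the coefficient of $h^q$ in the bias can then be brought arbitrarily close to zero, with a bounded variance constant and a kernel of order $q$. They call this the *free-lunch effect*. Mynbaev and Martins-Filho [2016] deduce that the $L_1$ norm of the bias can be made $o(h^q)$ at each density with an integrable $q$th derivative. These results do not say how large the gain is.

Two extreme answers are known. At a given sample size, the minimax rate $n^{-2q/(2q+1)}$ for the integrated squared error cannot be improved. At a given density it can: see Brown, Low and Zhao [1997] on superefficiency and the discussion in Tsybakov [2009, Ch. 1]. For regression, Antos, Györfi and Kohler [2000] show that such an improvement can be arbitrarily slow along a subsequence of sample sizes. The two answers are compatible because the least favourable density changes with $n$. To measure the effect, we require one density to serve for all $n\le N$, and we average the normalized risk on the scale $\log n$.

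Our first aim is a lower bound for this average that holds for all estimators. For densities on $[0,1]$ with a bounded $q$th derivative, the free lunch turns out to be worth exactly a factor of order $(\log N)^{-1/(2q+1)}$, and we find the sharp constant. Our second aim is to find a best estimator. Kernels of the form $T_aK$ suffice, provided that the bandwidth is selected locally from the data. No linear estimator attains the bound, and in particular no kernel estimator with a nonrandom kernel and bandwidth does.

At a single sample size, explicit minimax constants are known for integrated squared error on ellipsoids [Pinsker, 1980; Efroimovich and Pinsker, 1982] and for uniform error on Hölder classes [Korostelev and Nussbaum, 1999]. We know of no such constant for integrated squared error under a uniform bound on a derivative, and we do not obtain one at a single sample size. The averaging is what makes the problem solvable.

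The idea is as follows. The means of $f^{(q)}/B$ over finer and finer partitions form a martingale in $[-1,1]$, with $t=\log n/\log N$ as time. A local volatility $\sigma$ causes a risk proportional to $\sigma^{2/(2q+1)}$. The hardest densities therefore maximize $E\int_0^1\sigma_t^{2/(2q+1)}dt$. This control problem was solved, for a different purpose, by Backhoff-Veraguas and Zhang [2024]; we derive the facts we need about it in Lemma 1. Our contribution is to prove that it governs density estimation.

The other ideas we borrow are Pinsker's nearly Gaussian priors, Calderón's identity from Littlewood–Paley theory, the special-function method of Burkholder [1984], and selection with code-length penalties [Barron and Cover, 1991].

## 2. Main results

Fix an integer $q\ge1$ and put
$$m=2q+1,\qquad p=1/m,\qquad L=\log N .$$
Let $\mathcal F(B)$, $B>0$, be the set of densities on $[0,1]$ such that $f^{(q-1)}$ is absolutely continuous on $[0,1]$ and $|f^{(q)}|\le B$ almost everywhere. No boundary conditions are imposed. The observations are i.i.d. with density $f$, and $\|\cdot\|$ is the $L_2$ norm.

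For a sequence $\hat f=(\hat f_n)$ of estimators, $\hat f_n$ being based on $X_1,\dots,X_n$, define
$$R_n(\hat f,f)=E_f\int_0^1(\hat f_n-f)^2,\qquad \bar R_N(\hat f,f)=\frac1L\sum_{n\le N}\frac1n\,n^{2q/m}R_n(\hat f,f).$$
An estimator that only achieves the classical rate has $\bar R_N$ of order one. Our constants are
$$\kappa_q=\frac{(\pi m)^{1/m}}{m\sin(\pi/m)},\qquad \gamma_q=\frac{4(2q-1)}{(2q+1)\,\mathrm{Beta}\big(\frac12,\frac12+\frac1{2q-1}\big)^2}.$$
We have $\gamma_1=16/(3\pi^2)$. For $q\ge2$ the beta function above exceeds $\mathrm{Beta}(\frac12,1)=2$. Hence $\gamma_q<1$ for all $q$.

**Theorem 1.** *With the infimum taken over all sequences of estimators, which may depend on $B$ and $N$,*
$$\liminf_{N\to\infty}\ L^{p}\inf_{\hat f}\sup_{f\in\mathcal F(B)}\bar R_N(\hat f,f)\ \ge\ \kappa_q(\gamma_qB^2)^{p}.$$

To describe an estimator that attains this bound, write
$$\alpha_i(G)=\int t^iG(t)\,dt,\qquad f_h(x,G)=\frac1{nh}\sum_{r=1}^nG\Big(\frac{x-X_r}h\Big).$$
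We use kernels satisfying
$$\alpha_0(G)=1,\qquad \alpha_1(G)=\dots=\alpha_q(G)=0,\tag{1}$$
which is the limiting case of the free-lunch construction.

Fix a bounded density $K$ that is positive on $(-1,1)$ and zero outside $[-1,1]$. Lemma 2 below provides kernels $K_1,K_2,\dots$ of the form $T_aK$ that satisfy (1). After rescaling, they approach the kernel $K_*$ with Fourier transform $1/(1+|u|^{m})$. This is the shape that Watson and Leadbetter [1963] obtain when the squared modulus of the characteristic function decays like $|u|^{-m}$. For use near the boundary, let $K^+$ be the polynomial of degree at most $q$ on $[0,1]$, extended by zero, that satisfies (1).

A *rule* is a list $\omega=(j,\ell,\nu_1,\dots,\nu_\ell)$ of positive integers with $\ell\ge2$. Divide $[0,1]$ into $\ell$ equal *pieces*, and on the $k$th piece put
$$f_\omega(x)=f_h(x,K_j),\qquad h=1/(\ell\nu_k).$$
On the first piece replace $K_j(t)$ by $K^+(-t)$, and on the last by $K^+(t)$. The code length
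$$\Delta(\omega)=2\log\Big[(1+j)(1+\ell)\prod_k(1+\nu_k)\Big]$$
satisfies $\sum_\omega e^{-\Delta(\omega)}\le1$.

Given $\delta_n\in(0,1/2]$, let $n'=\lceil\delta_nn\rceil$. Compute $f_\omega$ from the first $n-n'$ observations, clip it to $[0,1/\delta_n]$, and call the result $u_\omega$. Let $f_1^*=1$, and for $n\ge2$ let $f_n^*$ be a $u_\omega$ that minimizes
$$\|u_\omega\|^2-\frac2{n'}\sum_{r>n-n'}u_\omega(X_r)+\frac{4\Delta(\omega)}{\delta_n^2n'}.\tag{2}$$
The minimum exists because only finitely many rules have $\Delta$ below a given bound.

**Theorem 2.** *There is a nonrandom sequence $\delta_n\downarrow0$ such that, for every $B>0$,*
$$\limsup_{N\to\infty}\ L^{p}\sup_{f\in\mathcal F(B)}\bar R_N(f^*,f)\ \le\ \kappa_q(\gamma_qB^2)^{p}.$$

**Corollary 1.** *As $N\to\infty$,*
$$\inf_{\hat f}\sup_{f\in\mathcal F(B)}\bar R_N(\hat f,f)\sim\kappa_q\Big(\frac{\gamma_qB^2}{\log N}\Big)^{1/(2q+1)}.$$
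*The same is true if the supremum is restricted to the infinitely differentiable members of $\mathcal F(B)$.*

An estimator is *linear* if $\hat f_n(x)=n^{-1}\sum_rH_n(x,X_r)$ for a nonrandom function $H_n$. This covers all nonrandom choices of kernel and bandwidth, including those that vary with $x$ and $n$.

**Theorem 3.** *With the infimum taken over sequences of linear estimators, which may depend on $B$ and $N$,*
$$\inf_{\hat f\ \mathrm{linear}}\ \sup_{f\in\mathcal F(B)}\bar R_N(\hat f,f)\sim\kappa_q\Big(\frac{B^2}{\log N}\Big)^{1/(2q+1)}.$$

Thus the best linear estimators have asymptotic efficiency $\gamma_q^{1/m}$. This is about $0.81$ for $q=1$ and $0.86$ for $q=2$.

**Remark 1.** At a prescribed point $x\in(0,1)$ there is no logarithmic gain. Let $d=\min(x,1-x)$, and take a smooth $\chi$ supported in $(-d,d)$, with $\int\chi=0$ and $\chi=1$ on $[-d/2,d/2]$. Put
$$f(t)=1+c\sum_{i\ge0}\pm2^{-iq}\chi(2^i(t-x))$$
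with independent fair signs. The $q$th derivatives of the terms have disjoint supports, so $f\in\mathcal F(B)$ for small $c$. If $2^{im}\le n<2^{(i+1)m}$, changing the $i$th sign moves $f(x)$ by $2c2^{-iq}$, while the Kullback–Leibler divergence between the laws of the samples stays bounded. By the two-point bound [Tsybakov, 2009, Ch. 2], the Bayes mean squared error at $x$ is at least a constant times $n^{-2q/m}$, for all $n$ under the same prior.

## 3. Proofs

We use a small $\varepsilon\in(0,1/2)$ and a large integer $b$, and write $s=1+\varepsilon$ and $S=\log b$. Let $\mathcal I_i$ be the partition of $[0,1]$ into $b^i$ equal *cells*.

The symbols $o(1)$ and $O(\cdot)$ refer to $N\to\infty$ with $\varepsilon$ and $b$ fixed. The symbol $o_b(1)$ denotes a quantity that vanishes when first $N\to\infty$ and then $b\to\infty$. All these bounds are uniform in the density, the estimator and the running indices. Constants $C$ do not depend on $N$.

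By Taylor's formula, each $f\in\mathcal F(B)$ is within $B$ of a polynomial of degree less than $q$ whose $L_1$ norm is at most $1+B$. It follows that the members of $\mathcal F(B)$ have a common upper bound $F$ and a common Lipschitz constant.

**Lemma 1.** *There is a continuous even function $U$ on $[-1,1]$, positive and smooth on $(-1,1)$, such that*
$$U''=-2pU^{-2q},\qquad U(\pm1)=0,\qquad \max U=U(0)=\gamma_q^{\,p}.$$
*The derivative of $U^{m/2}$ is bounded on $(-1,1)$.*

*Proof.* Solve the equation with $U(0)=u>0$ and $U'(0)=0$. The solution is even and concave. With $r=2q-1$ it satisfies $(U')^2=\frac4{mr}(U^{-r}-u^{-r})$. It therefore reaches zero at the point
$$\frac{\sqrt{mr}}2\,u^{m/2}\int_0^1(z^{-r}-1)^{-1/2}dz=(u^m/\gamma_q)^{1/2}.$$
Take $u=\gamma_q^p$. Finally, $[(U^{m/2})']^2=\frac{m^2}4U^r(U')^2\le m/r$. ∎

Let $\mathcal H$ be the Hilbert space with norm $\|(1+|t|)^mG\|$, and let $\mathcal H_0$ be its closed affine subspace defined by (1). For $G\in\mathcal H_0$, with Fourier transform $\hat G(u)=\int e^{-iut}G(t)dt$, put
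$$V(G)=\int G^2,\qquad W(G)=\int_0^\infty|1-\hat G(u)|^2\frac{du}{u^m},\qquad \kappa(G)=\frac m{2q}\big(2qm\,V^{2q}W\big)^p.$$

**Lemma 2.** *There are kernels $K_j\in\mathcal H_0$ of the form $T_aK$ with $\kappa(K_j)\to\kappa_q$.*

*Proof.* The function $1/(1+|u|^m)$ has $m$ square integrable weak derivatives, and those of orders $1,\dots,q$ vanish at zero. Hence $K_*\in\mathcal H_0$. Beta integrals give
$$V(K_*)=\frac{p(1-p)}{\sin\pi p},\qquad W(K_*)=\frac{\pi p^2}{\sin\pi p},$$
so that $\kappa(K_*)=\kappa_q$.

On $\mathcal H_0$ we have $|\hat G_1-\hat G_2|\le C\|G_1-G_2\|_{\mathcal H}\min(1,|u|^{q+1})$, so $\kappa$ is continuous there. It is also invariant under $G\mapsto\lambda G(\lambda\,\cdot)$, $\lambda>0$.

A dense linear subspace meets any closed affine subspace of finite codimension in a dense subset. We can therefore approximate $K_*$ by a compactly supported member of $\mathcal H_0$, which we rescale to have support in $[-1,1]$. The polynomial multiples of $K$ are dense in $L_2[-1,1]$, so a second application of the same fact completes the proof. ∎

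**Lemma 3.** *Let $G\in\mathcal H_0$ vanish outside $[-1,1]$. There is a bounded $\psi$, vanishing outside $[-1,1]$ and with $\int\psi=0$, such that $\psi_h=h^{-1}\psi(\cdot/h)$ has the following properties.*

*(a) $Ef_h(x,G)-f(x)=h^q(\psi_h*f^{(q)})(x)$ for $f\in\mathcal F(B)$ and $x\in[h,1-h]$.*

*(b) If $u\in L_2[0,1]$ has zero integral over each cell of $\mathcal I_k$, then $\|\psi_h*u\|\le C_G\,b^{-k}h^{-1}\|u\|$, where $C_G$ depends only on $G$ and $q$.*

*(c) There are numbers $W_\delta$, tending to $W(G)$ as $\delta\to0$, with this property. If $\delta\le1/2$, $c'>0$, and $|\log(h'_nn^p/c')|\le\delta$ on a set of integers $n\ge1/\delta$, then the sum over that set satisfies*
$$\sum_n n^{-1}\|\psi_{h'_n}*u\|^2\le mW_\delta\|u\|^2\quad\text{for all }u\in L_2 .$$

*Proof.* Let $\psi$ be the $q$-fold primitive of the difference between $G$ and the unit mass at zero. By (1) it vanishes outside $[-1,1]$, and (a) is Taylor's formula with integral remainder. Since $\hat\psi(z)=(\hat G(z)-1)/(iz)^q$, we have $|\hat\psi(z)|\le C_G\min(|z|,|z|^{-1})$. In particular $\int\psi=0$.

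In (b), the primitive of $u$ vanishes at the endpoints of all cells, so its norm is at most $b^{-k}\|u\|$. Now apply Plancherel's theorem.

For (c), put $\Psi_\delta(z)=\sup_{|\log\lambda|\le2\delta}|\hat\psi(\lambda z)|^2$ and $W_\delta=\int_0^\infty\Psi_\delta(z)\,dz/z$. Then $W_\delta\to W(G)$ by dominated convergence. Comparing the $n$th term with the integral over $[n-1,n]$ gives, for $z\ne0$,
$$\sum_nn^{-1}|\hat\psi(h_n'z)|^2\le\int_0^\infty\Psi_\delta(c'x^{-p}z)\frac{dx}x=mW_\delta .$$
Apply Plancherel's theorem again. ∎

The next lemma supplies the building blocks of our priors.

**Lemma 4.** *For large $b$ there are orthonormal functions $\phi_k\in C^{q-1}(\mathbb R)$, $S\le k\le b/S$, that vanish outside $[0,1]$ and have zero integral, such that $\phi_k^{(q)}$ is constant on each cell of $\mathcal I_1$ and*
$$\lambda_k:=\|\phi_k^{(q)}\|^2\le(1+o_b(1))(\pi k)^{2q}.$$

*Proof.* The functions with the stated smoothness, support, integral and piecewise constant $q$th derivative form a finite-dimensional space. Let $\phi_k$ be orthonormal eigenvectors of the form $\|\phi^{(q)}\|^2$ on this space, with nondecreasing eigenvalues.

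Put $r=\lceil(k+q)/2\rceil<b/2$. For $1\le|l|\le r$, the step function $\exp(2\pi il\lfloor bx\rfloor/b)$ has Fourier series supported on $l+b\mathbb Z$. Its $l$th coefficient has modulus at least $\mu=\sin(\pi r/b)/(\pi r/b)$. The periodic $q$-fold primitives with mean zero are thus orthogonal, and on their span
$$\|\phi^{(q)}\|\le\mu^{-1}(2\pi r)^q\|\phi\|.$$
The real functions in this span form a space of dimension $2r$. The conditions $\phi(0)=\dots=\phi^{(q-1)}(0)=0$ leave dimension at least $k$. The remaining functions, extended by zero outside $[0,1]$, belong to our space. The Courant–Fischer theorem gives $\lambda_k\le\mu^{-2}(2\pi r)^{2q}$. ∎

We now construct the priors. Sums over $k$ run over $S\le k\le b/S$. Put $Z=\sum_k\lambda_kk^{-m}$, let $J$ be the largest integer with $JZb^{mJ}\le N$, and let $t_i=i/J$. Then $J\sim L/(mS)$, and
$$J\sum_kk^{-1}=(1+o_b(1))\frac Lm,\qquad JZ\le(1+o_b(1))\frac{\pi^{2q}L}m.\tag{3}$$

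For $I\in\mathcal I_i$ with left endpoint $x_I$, put $\phi_{Ik}(x)=b^{i/2}\phi_k(b^i(x-x_I))$. For each fixed $i$ these functions are orthonormal. Let $\xi_{Ik}$ be i.i.d. variables with mean $0$ and variance $1$, having a smooth compactly supported density with Fisher information at most $s$. Such a density is obtained by cutting off the normal density smoothly and rescaling. Define
$$\tau_{ik}=(JZ)^{-1/2}(kb^i)^{-m/2},\qquad Y_i=\sum_{I\in\mathcal I_i}\sum_k\tau_{ik}\xi_{Ik}\phi_{Ik}.$$
Then, for $I\in\mathcal I_i$,
$$|Y_i|\le Cb^{-iq}J^{-1/2},\qquad|Y_i^{(q)}|\le CJ^{-1/2},\qquad E\int_I(Y_i^{(q)})^2=\frac{|I|}J.\tag{4}$$

Given nonrandom functions $\theta_I$ with values in $[0,\varepsilon^{-1/2}]$, set $M_0=0$ and
$$\sigma_i=\theta_I(M_i)\ \text{ on }I\in\mathcal I_i,\qquad M_{i+1}=M_i+\sigma_iY_i^{(q)},\qquad f_\xi=1+B\sum_{i<J}\sigma_iY_i .\tag{5}$$
Both $M_i$ and $\sigma_i$ are constant on the cells of $\mathcal I_i$ and depend only on $Y_0,\dots,Y_{i-1}$. By (4), $\sup|f_\xi-1|=O(J^{-1/2})$. So for large $N$ the function $f_\xi$ is a density, and $f_\xi^{(q)}=BM_J$. It belongs to $\mathcal F(B)$ whenever $|M_J|\le1$.

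**Lemma 5.** *Suppose that the $\theta_I$ are continuously differentiable on an open interval containing all values of the $M_i$, with derivatives bounded uniformly in $I$ and $N$. Then for all sequences of estimators*
$$L^pE\bar R_N(\hat f,f_\xi)\ge\frac{\kappa_qB^{2p}}s\cdot\frac1J\sum_{i<J}E\int_0^1\sigma_i^{2p}-o_b(1).$$

*Proof.* Fix $I\in\mathcal I_i$ and $k$. Let $\sigma$ be the value of $\sigma_i$ on $I$, let $w=B\sigma\tau_{ik}$, and let $\partial$ denote differentiation with respect to $\xi_{Ik}$. This variable does not affect $w$, but it does affect the later amplitudes.

For $j>i$, the function $\partial M_j$ vanishes outside $I$. By (4) and (5),
$$|\partial M_j|\le C\sigma J^{-1/2}(1+CJ^{-1/2})^{j-i}.$$
Since $|Y_j|\le Cb^{-jq}J^{-1/2}$, the sum $\sum_{j>i}(\partial\sigma_j)Y_j$ is bounded by $C\sigma J^{-1}b^{-iq}1_I$ for large $N$. Hence
$$\|\partial f_\xi-w\phi_{Ik}\|\le CJ^{-1/2}w.\tag{6}$$

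We use the van Trees inequality [Gill and Levit, 1995]. Consider a smooth one-parameter model with information $\mathcal J$ per observation, and a smooth compactly supported prior with information $\mathcal J_0$. Every estimator of a continuously differentiable function $\vartheta$ of the parameter has Bayes mean squared error at least $(E\vartheta')^2/(nE\mathcal J+\mathcal J_0)$.

Apply this to $\vartheta=\int f_\xi\phi_{Ik}$, conditionally on all variables other than $\xi_{Ik}$. By (6), $\vartheta'=(1+o(1))w$ and $\mathcal J=\int(\partial f_\xi)^2/f_\xi=(1+o(1))w^2$. Bessel's inequality then gives, for every $n$ and every $i<J$,
$$ER_n(\hat f,f_\xi)\ge\frac{1-o(1)}s\sum_{I\in\mathcal I_i}\sum_kE\frac{w^2}{1+nw^2}.\tag{7}$$

Use (7) for $JZb^{mi}<n\le JZb^{m(i+1)}$. These ranges are disjoint and lie in $[1,N]$. Compare the sum over one range with an integral and substitute $z=nw^2$. As $S\le k\le b/S$, we get
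$$\sum_n\frac{n^{-p}w^2}{1+nw^2}\ge w^{2p}\int_{2B^2\sigma^2S^{-m}}^{B^2\sigma^2S^m}\frac{z^{-p}\,dz}{1+z}\ge\tau_{ik}^{2p}\Big(\frac{\pi(B\sigma)^{2p}}{\sin\pi p}-o_b(1)\Big).$$
The last bound is uniform in $\sigma\in[0,\varepsilon^{-1/2}]$ by Dini's theorem.

Finally, $\tau_{ik}^{2p}=(JZ)^{-p}|I|/k$. Sum over $k$, $I$ and $i$, and use (3). The resulting constant is
$$\frac1m\Big(\frac m{\pi^{2q}}\Big)^p\frac\pi{\sin\pi p}=\kappa_q.\qquad∎$$

**Proof of Theorem 1.** For $I\in\mathcal I_i$ take
$$\theta_I(y)=U(y)^{m/2}(s-t_i)^{-1/2},\qquad|y|<1 .$$
By Lemma 1 and (4),
$$|M_{i+1}-M_i|\le CJ^{-1/2}U(M_i)^{m/2}\le C'J^{-1/2}(1-|M_i|).$$
So for large $N$ all $M_i$ stay in $(-1,1)$. Thus $f_\xi\in\mathcal F(B)$ for every $\xi$, and Lemma 5 applies.

Since $U^{m/2}$ is Lipschitz, the first of these inequalities also shows that $U(y)=(1+o(1))U(M_i)$ for $y$ between $M_i$ and $M_{i+1}$. Therefore $\frac12U''(y)=-(p+o(1))U(M_i)^{-2q}$ there.

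Put $e_i=E\int_0^1U(M_i)$. In the Taylor expansion of $U(M_{i+1})$ the linear term has mean zero, and (4) gives
$$e_{i+1}=e_i\Big(1-\frac{p+o(1)}{J(s-t_i)}\Big).$$
It follows that $e_i=(1+o(1))U(0)(1-t_i/s)^p$. Hence, for all $i<J$,
$$E\int_0^1\sigma_i^{2p}=(s-t_i)^{-p}e_i=(1+o(1))s^{-p}\gamma_q^p.$$
Insert this in Lemma 5 and let $N\to\infty$, $b\to\infty$ and $\varepsilon\to0$, in this order. ∎

For the upper bound, we first allow the rule to depend on $f$. With $f_\omega$ computed from $n$ observations, let
$$Q_n(f,\Lambda)=\inf_\omega\big\{E_f\|f_\omega-f\|^2+\Lambda\Delta(\omega)/n\big\}.$$

**Lemma 6.** *For fixed $\Lambda>0$ and $B>0$,*
$$\limsup_{N\to\infty}\sup_{f\in\mathcal F(B)}L^{p-1}\sum_{n\le N}n^{-p}Q_n(f,\Lambda)\le\kappa_q(\gamma_qB^2)^p.\tag{8}$$

*Proof.* Fix $j$, and let $V$, $W$ and $\psi$ correspond to $K_j$. Put
$$\kappa=\kappa(K_j)B^{2p},\qquad h_n=\Big(\frac{VL}{2qmWB^2n}\Big)^p .$$
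Direct substitution gives
$$L^pn^{1-p}\frac V{nh_n}=(1-p)\kappa,\qquad L^{p-1}n^{1-p}B^2h_n^{2q}=\frac{p\kappa}{mW}.\tag{9}$$

In this proof $J=\lceil L/(mS)\rceil$, $t_i=i/J$ and $i_0=\lceil\sqrt J\rceil$. Say that $n$ has *level* $i$ if $b^{-i-1}<h_n\le b^{-i}$. For large $N$, all $n\le N$ have level less than $J$.

The rule with $\ell=\lceil n^p\rceil+1$ and all $\nu_k=1$ shows that $Q_n\le Cn^{p-1}$. Sample sizes of level below $i_0$ have $\log n=O(\sqrt L)$, so they contribute $O(L^{p-1/2})=o(1)$ to (8). We discard them. At each remaining level,
$$\sum_n n^{-1}\le mS+o(1)=(1+o(1))L/J.\tag{10}$$

*Step 1. A martingale inequality.* Let $g=f^{(q)}/B$, extended by zero. Now let $M_i$ be the step function of the means of $g$ over the cells of $\mathcal I_i$, and put $D_i=M_{i+1}-M_i$. Then $|M_i|\le1$ and $\sum_i\|D_i\|^2\le1$.

Call $I\in\mathcal I_i$ *good* if $|D_i|\le J^{-1/4}$ on $I$, and *bad* otherwise. The function $D_i$ is constant on each of the $b$ subcells of $I$, so a bad cell has $\int_ID_i^2\ge|I|/(b\sqrt J)$. Summing over all levels,
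$$\sum_{I\text{ bad}}|I|\le b\sqrt J.\tag{11}$$

On $[0,1]\times[-1,1]$ define the smooth positive functions
$$v(t,y)=s^{2p}(s-t)^{1-p}U(y/s),\qquad\rho(t,y)=\frac{(s-t)^p}{s^{2p}U(y/s)}.$$
Lemma 1 gives
$$v_t=-\frac{1-p}\rho,\qquad\tfrac12v_{yy}=-p\rho^{2q}.$$
In particular $v$ decreases in $t$ and is concave in $y$. So the quantity
$$v(t_i,M_i)-v(t_{i+1},M_{i+1})+v_y(t_i,M_i)D_i\tag{12}$$
is nonnegative everywhere. On good cells, Taylor's formula shows that it equals
$$(1+o(1))\Big[\frac{1-p}{J\rho(t_i,M_i)}+p\,\rho(t_i,M_i)^{2q}D_i^2\Big].$$

Let $\bar f$ be $\varepsilon$ plus the step function of the means of $f$ over $\mathcal I_{i_0}$. Then $\int\bar f^{1-p}\le s^{1-p}$ by Jensen's inequality. For $I\in\mathcal I_i$ with $i_0\le i<J$, let $\rho_I$ be the constant value of $\bar f^{\,p}\rho(t_i,M_i)$ on $I$.

Multiply (12) by $\bar f^{1-p}$, integrate, and sum over $i$. The terms linear in $D_i$ integrate to zero and the others telescope. Since $0<v\le s^{1+p}\gamma_q^p$, we obtain
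$$T:=\sum_{i=i_0}^{J-1}\ \sum_{I\in\mathcal I_i\text{ good}}\int_I\Big[\frac{(1-p)\bar f}{J\rho_I}+p\,\rho_I^{2q}D_i^2\Big]\le(1+o(1))s^2\gamma_q^p.\tag{13}$$
The numbers $\rho_I$ and $\varepsilon$ lie in an interval $[1/A,A]$, where $A$ depends only on $q$, $B$ and $\varepsilon$.

*Step 2. Choice of the rule.* Let $P=\lceil\varepsilon^{-2}\rceil$. Call $n$ of level $i$ *regular* if $Sb^{-i-1}\le h_n\le b^{-i}/S$.

For regular $n$ take $\ell=Pb^i$, so that each $I\in\mathcal I_i$ consists of $P$ pieces. Put $\rho_n(x)=\rho_I$ on all pieces of each good cell $I$ except its first and last. Let $E_n$ be the rest of $[0,1]$. For irregular $n$ take $\ell=b^{i-1}$ and $E_n=[0,1]$.

On $E_n$ we undersmooth by putting $\rho_n=\varepsilon$. At each level, the irregular $n$ have $\sum n^{-1}\le2m\log S+o(1)$. Together with (10) and (11), this gives
$$\frac1L\sum_n\frac{|E_n|}n\le2\varepsilon^2+o_b(1).\tag{14}$$

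On each piece take $\nu_k=\lceil1/(\ell\rho_nh_n)\rceil$. In all cases $1/(\ell h_n)\ge S/P$, so the resulting bandwidth $h$ satisfies
$$1\le\rho_nh_n/h\le1+PA/S.\tag{15}$$

*Step 3. Penalty, boundary and variance.* We have
$$h_n\Delta(\omega)\le o(1)+\sup_{z\ge S/P}2z^{-1}\log(2+Az)=o_b(1).$$
By (9), the penalties contribute $o_b(1)$ to (8).

On the two end pieces of $[0,1]$ the mean squared error is $O(h_n^{2q}+1/(nh_n))$. Their length is at most $b^{1-i_0}$, so they contribute $O(Lb^{-i_0})=o(1)$.

At any other point, $f\le\bar f(x)$ on $[x-h,x+h]$ for large $N$, because of the common Lipschitz constant. The variance there is at most $V\bar f(x)/(nh)$. By (9), (10), (14) and (15), the variances contribute at most
$$(1+o_b(1))\,\kappa\sum_i\sum_{I\text{ good}}\int_I\frac{(1-p)\bar f}{J\rho_I}+2\kappa(F+1)\varepsilon+o_b(1).\tag{16}$$

*Step 4. Bias.* By Lemma 3(a), (9) and (15), the squared biases outside the end pieces contribute at most
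$$\frac{p\kappa}{mW}\sum_n\frac1n\int_0^1\rho_n^{2q}(\psi_h*g)^2,\tag{17}$$
where $h$ is the bandwidth used at the point of integration. For each $n$ this bandwidth is constant on $E_n$. Lemma 3(c), with $\delta=PA/S$, bounds the part of (17) coming from the sets $E_n$ by $(1+o_b(1))\kappa\varepsilon^{2q}$.

A point $x\notin E_n$ lies in a good cell $I\in\mathcal I_i$. Its window $[x-h,x+h]$ lies in $I$, because $h\le1/\ell$. Since $\int\psi=0$ and $M_i$ is constant on $I$, at such a point
$$\psi_h*g=\psi_h*(D_i1_I)+\sum_{k>i}\psi_h*(D_k1_I).\tag{18}$$
Here $h$ depends only on $n$ and $I$. For the first term, (15) and Lemma 3(c) give
$$\sum_nn^{-1}\|\psi_h*(D_i1_I)\|^2\le(1+o_b(1))mW\int_ID_i^2 .$$

For the second term, regularity and (15) give $h\ge Sb^{-i-1}/(2A)$ when $b$ is large. By Lemma 3(b) and the Cauchy–Schwarz inequality, its squared norm is at most
$$C_1S^{-2}\sum_{k>i}2^{i-k}\int_ID_k^2,$$
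where $C_1$ does not depend on $b$. Sum this over $I$, over $n$ with weights $1/n$, and over $i$. By (10) the total is at most $2mC_1/S=o_b(1)$.

Now apply $(y+z)^2\le sy^2+(1+1/\varepsilon)z^2$ to (18). It follows that (17) is at most
$$(s+o_b(1))\,\kappa\sum_i\sum_{I\text{ good}}p\,\rho_I^{2q}\int_ID_i^2+\kappa\varepsilon^{2q}+o_b(1).$$

Add (16) and use (13). After letting $b\to\infty$, the left side of (8) is at most
$$\kappa\,[s^3\gamma_q^p+2(F+1)\varepsilon+\varepsilon^{2q}].$$
Let $\varepsilon\to0$ and then $j\to\infty$. ∎

**Proof of Theorem 2.** Write $\delta=\delta_n$ and suppose that $F\le1/\delta$. Condition on the first $n-n'$ observations, and put
$$d_\omega=\|u_\omega-f\|^2,\qquad\lambda=\delta^2/4,\qquad\pi_\omega=\Delta(\omega)/(\lambda n').$$
Let $\zeta_\omega$ be the centred average of the variables $2(u_\omega-f)(X_r)$, $r>n-n'$. Up to a term that does not depend on $\omega$, criterion (2) equals $d_\omega-\zeta_\omega+\pi_\omega$.

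The variables being averaged are bounded by $2/\delta$ and have second moment at most $4d_\omega/\delta$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ therefore gives
$$E\exp\{\lambda n'(\zeta_\omega-\delta d_\omega)\}\le1.$$
By Jensen's inequality and $\sum e^{-\Delta(\omega)}\le1$,
$$E\sup_\omega(\zeta_\omega-\delta d_\omega-\pi_\omega)\le0 .$$
Compare the minimizer $\hat\omega$ with a fixed $\omega$, for which $E\zeta_\omega=0$. This yields $(1-\delta)Ed_{\hat\omega}\le d_\omega+\pi_\omega$.

Clipping does not increase the error. Using $n-n'$ observations instead of $n$ multiplies the risk of $f_\omega$ by at most $n/(n-n')$. Hence
$$R_n(f^*,f)\le\frac n{(1-\delta_n)(n-n')}\,Q_n(f,4\delta_n^{-3}).\tag{19}$$

It remains to choose $\delta_n$. Enumerate the positive rationals as $B_1,B_2,\dots$. By Lemma 6 there are integers $N_2<N_3<\dots$ with the following property: for $N\ge N_k$, $\Lambda=4k^3$ and $B\in\{B_1,\dots,B_k\}$, the supremum in (8) exceeds the right side by at most $1/k$. Put $\delta_n=1/k$ for $N_k\le n<N_{k+1}$, and $\delta_n=1/2$ for $n<N_2$.

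For $n\le N$ we have $Q_n(f,4\delta_n^{-3})\le Q_n(f,4\delta_N^{-3})$. The factor in (19) tends to one, and any fixed number of initial sample sizes contributes only $O(L^{p-1})$. This proves the theorem for rational $B$. The general case follows because $\mathcal F(B)$ increases with $B$. ∎

**Proof of Corollary 1.** The first statement combines Theorems 1 and 2.

For the second, note that the densities $f_\xi$ used for Theorem 1 are bounded away from zero. Approximate $f_\xi^{(q)}$ in $L_1$ by smooth functions bounded by $B$. Integrate $q$ times with the same initial values, and add a constant to restore unit mass. This gives smooth members of $\mathcal F(B)$ that converge uniformly to $f_\xi$. By Fatou's lemma, $\bar R_N(\hat f,\cdot)$ is lower semicontinuous under uniform convergence, so the lower bound persists. ∎

**Proof of Theorem 3.** For the upper bound, take $h_n$ and $\kappa$ as in Lemma 6. For $n\ge e^{\sqrt L}$, use $f_{h_n}(x,K_j)$ on $[h_n,1-h_n]$ and the one-sided kernels elsewhere. For smaller $n$, use the rule with $\ell=\lceil n^p\rceil+1$ and all $\nu_k=1$.

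As before, the small sample sizes and the boundary contribute $o(1)$ to $L^p\bar R_N$. The remaining integrated variance is at most $V/(nh_n)$, so it contributes at most $(1-p)\kappa+o(1)$. By (9) and Lemma 3, the bias contributes at most $p\kappa+o(1)$. Now let $j\to\infty$.

For the lower bound we may assume that each $H_n$, $n\le N$, is square integrable, since otherwise the risk at $f=1$ is infinite. The integrated squared bias is then a quadratic form in $f$. Moreover
$$\operatorname{var}_fH_n(x,X)=\min_c\int(H_n(x,y)-c)^2f(y)\,dy$$
lies between $\min f$ and $\max f$ times its value at $f=1$. Consequently, two priors of the form (5) with equal means and covariances give every linear estimator the same Bayes risk, up to a factor $1+o(1)$.

For the first prior take
$$\theta_I(y)^2=\frac{\big((1-\varepsilon)^2-y^2\big)_+}{s-t_i},\qquad I\in\mathcal I_i .$$
Then $|M_i|\le1-\varepsilon+CJ^{-1/2}$, so this prior is carried by $\mathcal F(B)$ for large $N$. Let $\sigma_i$ be its amplitudes. The coefficients of the functions $\phi_{Ik}$ in $f_\xi$ are centred and uncorrelated. The second prior, with the nonrandom amplitudes $\bar\sigma_i=(E\sigma_i^2)^{1/2}$, therefore has the same mean and covariance. It need not be carried by $\mathcal F(B)$, but Lemma 5 applies to it.

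To bound $\bar\sigma_i$ from below, put
$$e_i(x)=E\big((1-\varepsilon)^2-M_i(x)^2\big)_+,\qquad\chi_i(x)=J\,E\,Y_i^{(q)}(x)^2,$$
with $M_i$ from the first prior. By (4), $0\le\chi_i\le C$ and $\int\chi_i=1$. Where $|M_i|\ge1-\varepsilon$ the martingale does not move. Elsewhere we use $z_+\ge z$ and take conditional expectations. This gives
$$e_{i+1}\ge e_i-E(M_{i+1}-M_i)^2=e_i\Big(1-\frac{\chi_i}{J(s-t_i)}\Big).$$
Hence $\int\log e_i\ge\log[(1-\varepsilon)^2(1-t_i/s)]-o(1)$. Since $\bar\sigma_i^2=e_i/(s-t_i)$, Jensen's inequality yields
$$\int_0^1\bar\sigma_i^{2p}\ge\big((1-\varepsilon)^2/s\big)^p-o(1).$$
Apply Lemma 5 to the second prior and transfer the bound to the first. Letting $N\to\infty$, $b\to\infty$ and $\varepsilon\to0$ gives the constant $\kappa_qB^{2p}$. ∎

## References

Antos, A., Györfi, L. and Kohler, M. (2000) "Lower bounds on the rate of convergence of nonparametric regression estimates," *Journal of Statistical Planning and Inference*, 83, 91–100.

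Backhoff-Veraguas, J. and Zhang, X. (2024) "Specific Wasserstein divergence between continuous martingales," arXiv:2404.19672.

Barron, A. R. and Cover, T. M. (1991) "Minimum complexity density estimation," *IEEE Transactions on Information Theory*, 37, 1034–1054.

Brown, L. D., Low, M. G. and Zhao, L. H. (1997) "Superefficiency in nonparametric function estimation," *Annals of Statistics*, 25, 2607–2625.

Burkholder, D. L. (1984) "Boundary value problems and sharp inequalities for martingale transforms," *Annals of Probability*, 12, 647–702.

Efroimovich, S. Yu. and Pinsker, M. S. (1982) "Estimation of square-integrable probability density of a random variable," *Problems of Information Transmission*, 18, 175–189.

Gill, R. D. and Levit, B. Y. (1995) "Applications of the van Trees inequality: a Bayesian Cramér–Rao bound," *Bernoulli*, 1, 59–79.

Korostelev, A. and Nussbaum, M. (1999) "The asymptotic minimax constant for sup-norm loss in nonparametric density estimation," *Bernoulli*, 5, 1099–1118.

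Mynbaev, K. and Martins-Filho, C. (2016) "Reducing bias in nonparametric density estimation via bandwidth dependent kernels: $L_1$ view," arXiv:1611.10203.

Mynbaev, K., Nadarajah, S., Withers, C. and Aipenova, A. (n.d.) "Is there a best kernel density estimator?" Manuscript.

Mynbaev, K., Nadarajah, S., Withers, C. and Aipenova, A. (2014) "Improving bias in kernel density estimation," *Statistics and Probability Letters*, 94, 106–112.

Pinsker, M. S. (1980) "Optimal filtering of square-integrable signals in Gaussian noise," *Problems of Information Transmission*, 16, 120–133.

Tsybakov, A. B. (2009) *Introduction to Nonparametric Estimation*. Springer, New York.

Watson, G. S. and Leadbetter, M. R. (1963) "On the estimation of the probability density, I," *Annals of Mathematical Statistics*, 34, 480–491.

Withers, C. S. and Nadarajah, S. (2012) "Density estimates of low bias," *Metrika*. DOI 10.1007/s00184-012-0392-x.
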